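# Full-Step Descent Methods for Highly Asymmetric Systems of Equations

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The generalized descent method of Hammond and Magnanti solves a uniformly monotone system of equations by solving a one-dimensional variational inequality at each iteration. Its known convergence conditions limit the relative asymmetry of the Jacobian, a quantity that no symmetric scaling can change. We ask which problems a fixed symmetric positive definite scaling can nevertheless solve.

For affine systems with a positive definite matrix of order $n\neq2$, we show that some such scaling always gives linear convergence from every starting point. For $n=2$, such a scaling exists if and only if the relative asymmetry is less than one. The positive result extends locally to nonlinear maps that are differentiable at the solution.

We also study the unscaled method. For a normal positive definite matrix, it converges from almost every point if the smallest disc containing the spectrum excludes the origin, and diverges from almost every point if the origin is interior to that disc. For a uniformly monotone Lipschitz map, appending one equation $\Lambda\xi=0$, with $\Lambda$ above a sharp threshold, gives global linear convergence whenever $\xi$ starts at a nonzero value.

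KEYWORDS: asymmetric systems, steepest descent, scaling, Kantorovich bound, smallest enclosing disc.

## 1. INTRODUCTION

Steepest descent with an exact line search can be described without an objective function: move against the vector $f(x)$ until the field becomes orthogonal to the direction of travel. Hammond and Magnanti [1985] studied this rule for systems $f(x)=0$ in which $f$ is not a gradient. For $f(x)=Mx-b$ with $M$ positive definite, they showed that it converges if $M^2$ is positive definite. When the direction is multiplied by a symmetric positive definite matrix $A$, their condition becomes the positive definiteness of $MAM$. They also gave a two-dimensional example in which the iterates cycle, and concluded that full steps require a bound on the asymmetry of the problem.

Scaling appears to offer no way around this conclusion. A symmetric scaling acts on $M$ by a congruence, and congruence preserves the size $p(M)$ of the skew part of $M$ relative to its symmetric part. If $p(M)\ge1$, then no choice of $A$ makes $MAM$ positive definite. Is every such problem beyond the reach of the method? More precisely, for which matrices $M$ does some fixed symmetric scaling give convergence from every starting point?

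This paper answers the question completely. Section 2 shows that $p(M)<1$ is necessary and sufficient in the plane. Section 3 shows that in every other dimension *no condition is needed* beyond the positive definiteness of $M$. Section 4 examines the unscaled method. It obtains a Kantorovich bound for a class of asymmetric maps, and it determines the behavior from almost every starting point for normal matrices, apart from one borderline case. Section 5 gives a local and a global convergence theorem for nonlinear maps, neither of which restricts the asymmetry.

We know of no earlier convergence theorem for the full step that applies when $p(M)\ge1$. Related work usually changes the step. Zhu and Marcotte [1996] analyze short steps under co-coercivity, Magnanti and Perakis [2004] choose steps by optimizing potentials, and Hough [2026] treats vanishing steps in the Frank-Wolfe method. For gradient maps, Akaike [1959] described the limiting zigzag of the full step, and de Klerk, Glineur and Taylor [2017] found its worst-case rate.

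For affine maps, the unscaled method is the full orthogonalization method of Saad [1981], restarted after each step. Faber, Liesen and Tichý [2022] study a version of its direction iteration that alternates $M$ with $M^T$. Drăgănescu and Spinu [2011] and Colbrook, Stepaniants and Townsend [2026] study residual-minimizing methods on normal matrices. The former obtain the factor "radius over center" that also appears in Section 4. Residual-minimizing methods, however, cannot diverge.

We use the following notation. A real matrix $M$ is positive definite if $x^TMx>0$ for all $x\ne0$; it need not be symmetric. Its symmetric and skew parts are $\hat M$ and $K$. Its *relative asymmetry* $p(M)$ is the spectral radius of $\hat M^{-1}K$, or equivalently $\|\hat M^{-1/2}K\hat M^{-1/2}\|$. Norms are Euclidean, $v^*$ is the conjugate transpose of a complex vector $v$, and $J=\begin{bmatrix}0&-1\\1&0\end{bmatrix}$.

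Every map $f:\mathbb R^n\to\mathbb R^n$ is assumed to be continuous and uniformly monotone: for some modulus $\alpha>0$,
$$(x-y)^T(f(x)-f(y))\ge\alpha\|x-y\|^2\quad\text{for all }x,y.$$
Its unique zero is $x^*$. Convergence is *linear* if the error is bounded by a constant times $q^k$ for some $q<1$.

## 2. BACKGROUND AND MOTIVATION

Let $A$ be symmetric and positive definite.

**Generalized Descent Algorithm with Fixed Scaling $A$**

Step 0: Choose $x^0\in\mathbb R^n$ and let $k=0$.

Step 1: *Direction.* Stop if $f(x^k)=0$. Otherwise let $d^k=Af(x^k)$.

Step 2: *Full Step.* Find $\theta_k>0$ with $(d^k)^Tf(x^k-\theta_kd^k)=0$. Let $x^{k+1}=x^k-\theta_kd^k$, increase $k$, and return to Step 1. □

Uniform monotonicity makes $\theta_k$ exist and be unique. We call the case $A=I$ the *unscaled algorithm*; in this case $\theta_k\le1/\alpha$. If the algorithm stops, we regard all later iterates as equal to $x^*$.

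Write $A=CC^T$. The substitution $x=Cz$ turns the algorithm into the unscaled algorithm for the map $z\mapsto C^Tf(Cz)$. For $f(x)=Mx-b$, it replaces $M$ by the congruent matrix $C^TMC$. It also replaces $\hat M^{-1}K$ by a similar matrix, so
$$p(C^TMC)=p(M).\tag{1}$$

For an affine map, the unscaled algorithm transforms the residual $r=f(x)$ by
$$T_M(r):=r-\frac{Mr}{m(r)},\qquad m(r):=\frac{r^TMr}{r^Tr},\qquad T_M(0):=0.\tag{2}$$
Let $\mathcal C_n$ be the set of positive definite $n\times n$ matrices $M$ such that $T_M^k(r)\to0$ for every $r$. This set is invariant under positive multiples and orthogonal similarities. Our question asks which matrices are congruent to a member of $\mathcal C_n$.

**Proposition 1**

Let $M$ be positive definite. Some symmetric positive definite $A$ makes $MAM$ positive definite if and only if $p(M)<1$.

**Proof**

The symmetric part of $MAM$ is $\hat MA\hat M-K^TAK$. Let $p=p(M)$, and choose a complex $z\ne0$ with $Kz=ip\hat Mz$. Then
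$$z^*(\hat MA\hat M-K^TAK)z=(1-p^2)(\hat Mz)^*A(\hat Mz),$$
so $p<1$ is necessary. If $p<1$, then $A=\hat M^{-1}$ works. □

**Proposition 2**

A positive definite $2\times2$ matrix $M$ belongs to $\mathcal C_2$ if and only if $p(M)<1$.

**Proof**

Given $r\ne0$, write $M=(m_{ij})$ in an orthonormal basis whose first vector is parallel to $r$. Let $m_{12}=s+\ell$, $m_{21}=s-\ell$ and $d=\det\hat M$. Then $\ell^2=p(M)^2d$, and two applications of (2) give
$$T_M^2(r)=\frac{m_{12}m_{21}}{m_{11}m_{22}}\,r=\frac{s^2-p(M)^2d}{s^2+d}\,r.$$
If $p(M)<1$, the factor has absolute value less than one for every $r$. If $r$ is an eigenvector of $\hat M$, then $s=0$ and the factor is $-p(M)^2$. □

**Example 1**

Hammond and Magnanti's example is $M_p=I+pJ$, whose relative asymmetry is $|p|$. By (1) and Proposition 2, no fixed scaling gives convergence from every point when $|p|\ge1$.

Now append an unrelated equation $\Lambda\xi=0$, where $\Lambda$ is large. If $r$ is the original residual and $s=\Lambda\xi$, the steplength becomes
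$$\theta=\frac{\|r\|^2+s^2}{\|r\|^2+\Lambda s^2}.$$
A long step multiplies $s$ by the large factor $1-\theta\Lambda$, and a large $s$ forces the next step to be short. The extra equation therefore regulates the steplength. □

In the plane this feedback has no room to act, because $r^{k+2}$ is always parallel to $r^k$. The next section produces it by scaling, without adding variables.

## 3. SYMMETRIC SCALING FOR PROBLEMS WITH AFFINE MAPS

### 3.1 Two Preliminary Results

The first lemma is a standard compactness argument for homogeneous iterations.

**Lemma 1**

If $M\in\mathcal C_n$, then there is an integer $j$ such that $\|T_M^j(r)\|\le\|r\|/4$ for every $r$. Moreover, convergence is linear and $\mathcal C_n$ is open.

**Proof**

The map $(M,r)\mapsto T_M(r)$ is continuous for positive definite $M$ and homogeneous of degree one in $r$. Also $\|T_M(r)\|\le\Gamma\|r\|$ for some $\Gamma\ge1$.

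Each unit vector has an iterate of norm less than $1/2$. By continuity and compactness, this iterate can be found within $\ell$ steps, where $\ell$ is independent of the vector. Repeating the argument gives
$$\|T_M^k(r)\|\le\Gamma^\ell\,2^{-\lfloor k/\ell\rfloor}\|r\|.$$
This proves linear convergence and provides $j$. For $M'$ near $M$, continuity on the unit sphere gives $\|T_{M'}^j(r)\|\le\|r\|/2$, so $M'\in\mathcal C_n$. □

The second lemma describes the effect of heavily weighting a plane on which the matrix is mildly, but not exactly, symmetric.

**Lemma 2**

Let $n\ge3$, $0<\tau<1$ and $B=I+\tau J$. Consider the $n\times n$ matrices
$$N_\varepsilon=\begin{bmatrix}\varepsilon^2N_0&\varepsilon G\\ \varepsilon H&B\end{bmatrix},$$
where $N_0$, $G$ and $H$ are fixed blocks and $N_1$ is positive definite. Let $\Sigma=N_0-GB^{-1}H$. For all sufficiently small $\varepsilon>0$, the matrix $N_\varepsilon$ has an invariant subspace $X_\varepsilon$ of dimension $n-2$ such that

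(a) $T_{N_\varepsilon}^k(r)\to0$ linearly for every $r\notin X_\varepsilon$; and

(b) if $\Sigma\in\mathcal C_{n-2}$, then $N_\varepsilon\in\mathcal C_n$.

**Proof**

The matrix $N_\varepsilon$ is positive definite because it is congruent to $N_1$. The matrix $\Sigma$ is positive definite because $x^T\Sigma x=y^TN_1y$ for $y=(x,-B^{-1}Hx)$.

*Change of variables.* We use the decoupling transformation of singular perturbation theory (Chang [1972]). By the implicit function theorem, the equation
$$H+BY=\varepsilon^2Y(N_0+GY)$$
has a solution $Y=Y_\varepsilon$ that tends to $-B^{-1}H$ as $\varepsilon\to0$. Let
$$\Sigma_\varepsilon=N_0+GY,\qquad B_\varepsilon=B-\varepsilon^2YG.$$
These matrices tend to $\Sigma$ and $B$. The linear equation $ZB_\varepsilon-\varepsilon^2\Sigma_\varepsilon Z=G$ therefore has a solution $Z$ that tends to $GB^{-1}$.

For $r=(r_1,r_2)$, define
$$s=r_2-\varepsilon Yr_1,\qquad w=r_1-\varepsilon Zs.$$
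This change of variables tends to the identity. Substitution shows that multiplication by $N_\varepsilon$ sends $(w,s)$ to $(\varepsilon^2\Sigma_\varepsilon w,B_\varepsilon s)$. Let $X_\varepsilon=\{r:s=0\}$. With $m=m(r)$, one iteration is
$$m\bar w=(mI-\varepsilon^2\Sigma_\varepsilon)w,\qquad m\bar s=(mI-B_\varepsilon)s.\tag{3}$$

Define $t=\|s\|^2/(\|w\|^2+\|s\|^2)$. Since $N_\varepsilon\to\operatorname{diag}(0,B)$ and $\hat B=I$, there is a number $\delta=\delta(\varepsilon)$, tending to zero with $\varepsilon$, such that for every $r\ne0$,
$$|m-t|+\varepsilon^2\|\Sigma_\varepsilon\|\le\delta,\qquad\|B_\varepsilon-B\|\le\delta.\tag{4}$$
The following constants depend only on $\tau$:
$$\omega_0=\sqrt{\tau/8},\qquad\omega_1=\frac{\tau\omega_0}{4},\qquad t_0=\frac{\omega_1^2}{1+\omega_1^2},\qquad\eta=\frac{1-\tau}{6}.$$
Take $\varepsilon$ small enough that $\delta\le\min\{\tau/8,\ t_0/2,\ \eta\}$. To prove (a), suppose that $s\ne0$ initially.

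*The steplengths are eventually bounded independently of $\varepsilon$.* For every real $m$,
$$\|(mI-B)s\|=\sqrt{(m-1)^2+\tau^2}\,\|s\|\ge\tau\|s\|.$$
Hence $\|(mI-B_\varepsilon)s\|\ge\tau\|s\|/2$, and $s$ never vanishes. Let $\omega=\|s\|/\|w\|\in(0,\infty]$. By (3) and (4),
$$\bar\omega\ge\frac{\tau}{2(t+\delta)}\,\omega.$$
If $\omega\le\omega_0$, then $t\le\omega^2\le\tau/8$, so $\bar\omega\ge2\omega$. If $\omega>\omega_0$, then $\bar\omega\ge\tau\omega/4\ge\omega_1$. Thus $\omega\ge\omega_1$ at all iterations after some finite number. At these iterations $t\ge t_0$, and by (4) the steplength $\theta=1/m$ satisfies
$$1/2\le\theta\le2/t_0.\tag{5}$$

*The component $w$ tends to zero.* Choose positive constants $\mu$ and $\Gamma$ such that $w^T\Sigma_\varepsilon w\ge\mu\|w\|^2$ and $\|\Sigma_\varepsilon\|\le\Gamma$ for all small $\varepsilon$. Require also that $2\varepsilon^2\Gamma^2\le\mu t_0$. Once (5) holds,
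$$\|\bar w\|^2\le(1-2\theta\varepsilon^2\mu+\theta^2\varepsilon^4\Gamma^2)\|w\|^2\le(1-\varepsilon^2\mu/2)\|w\|^2.$$

*The component $s$ tends to zero.* If $t\ge1-\eta$, then $|m-1|\le2\eta$, and (3) gives
$$\|\bar s\|\le\bar\tau\|s\|,\qquad\bar\tau:=\frac{\tau+3\eta}{1-2\eta}<1.$$
If $t<1-\eta$, then $\|s\|\le\|w\|/\sqrt\eta$. In this case (3) and (5) give $\|\bar s\|\le\Gamma'\|w\|$ for a constant $\Gamma'$. In both cases $\|\bar s\|\le\bar\tau\|s\|+\Gamma'\|w\|$. Since $w$ tends to zero linearly, so does $s$. This proves (a).

To prove (b), let $E=\begin{bmatrix}I\\ \varepsilon Y\end{bmatrix}$. The columns of $U=E(E^TE)^{-1/2}$ form an orthonormal basis of $X_\varepsilon$, and
$$N_\varepsilon U=\varepsilon^2U\Sigma'_\varepsilon,\qquad\Sigma'_\varepsilon:=(E^TE)^{1/2}\Sigma_\varepsilon(E^TE)^{-1/2}.$$
Consequently $T_{N_\varepsilon}(Uy)=UT_{\Sigma'_\varepsilon}(y)$. Since $\Sigma'_\varepsilon\to\Sigma$, Lemma 1 shows that $\Sigma'_\varepsilon\in\mathcal C_{n-2}$ for small $\varepsilon$. The iteration therefore converges on $X_\varepsilon$ as well. □

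### 3.2 Convergence from Every Starting Point

**Theorem 1**

Let $M$ be a positive definite $n\times n$ matrix and let $f(x)=Mx-b$. There is a symmetric positive definite scaling $A$ for which the generalized descent algorithm converges from every starting point if and only if
$$n\neq2\quad\text{or}\quad p(M)<1.$$
For any such $A$, convergence is linear, and the same $A$ works for all matrices in a neighborhood of $M$.

**Proof**

The last sentence follows from Lemma 1, and the case $n=2$ follows from (1) and Proposition 2. We show by induction that every positive definite matrix of order $n\ne2$ is congruent to a member of $\mathcal C_n$.

A symmetric $M$ is congruent to $I\in\mathcal C_n$, which covers $n=1$. Suppose, then, that $n\ge3$ and $K\ne0$. After a congruence, we may assume that $\hat M=I$ and that $K$ has the real canonical form
$$K=p_1J\oplus p_2J\oplus\cdots,\qquad p_1>0,\quad p_i\ge0,$$
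with a final zero entry if $n$ is odd. For an angle $\psi$, let
$$v=\cos\psi\,e_3+\sin\psi\,e_2,\qquad v'=\cos\psi\,e_2-\sin\psi\,e_3.$$
In the ordered orthonormal basis $v',e_4,\dots,e_n,e_1,v$, the trailing $2\times2$ block of $M$ is $B=I+\tau J$, with $\tau=p_1\sin\psi$. For small $\psi>0$ we have $0<\tau<1$. Let $\Sigma$ be the Schur complement of this block.

We claim that $\Sigma$ is congruent to a member of $\mathcal C_{n-2}$ when $\psi>0$ is small. If $n\ne4$, this is the induction hypothesis. If $n=4$, then at $\psi=0$ the Schur complement is the symmetric matrix $\operatorname{diag}(1+p_1^2,1+p_2^2)$. By continuity, $p(\Sigma)<1$ for small $\psi$, and Proposition 2 applies.

Fix such a $\psi$, and choose $C_0$ with $C_0^T\Sigma C_0\in\mathcal C_{n-2}$. Congruence by $\operatorname{diag}(C_0,I)$ preserves $B$ and changes its Schur complement to $C_0^T\Sigma C_0$. A further congruence by $\operatorname{diag}(\varepsilon I,I)$ produces the matrix $N_\varepsilon$ of Lemma 2. By part (b) of that lemma, $N_\varepsilon\in\mathcal C_n$ for small $\varepsilon$. □

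If we allow an exceptional set of measure zero, the scaling can be much simpler. The proof above shows that every asymmetric positive definite $M$ of order $n\ge3$ admits an $n\times2$ matrix $V$ with $V^TMV=I+\tau J$ and $0<\tau<1$.

**Corollary 1**

Let $M$ and $V$ be as just described, and let $P$ be the orthogonal projection onto the range of $V$. For all sufficiently large $\gamma$, the algorithm with
$$A=I-P+\gamma VV^T$$
converges linearly from every starting point outside an affine subspace of dimension $n-2$. The matrix $A-I$ has rank at most two.

**Proof**

Let the columns of $U$ be an orthonormal basis of the null space of $P$. With $\varepsilon=\gamma^{-1/2}$ and $C=[\varepsilon U,\ V]$, we have $A=\gamma CC^T$, and $C^TMC$ has the form $N_\varepsilon$. The positive factor $\gamma$ does not affect the iterates, so Lemma 2(a) applies. □

### 3.3 Discussion of the Role of Asymmetry

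The scaling in Theorem 1 leaves $p(M)$ unchanged. Hence the unscaled algorithm itself converges from every point for some arbitrarily asymmetric matrices.

**Example 2**

For $p>0$, let
$$N_\varepsilon=\begin{bmatrix}\varepsilon^2&-\varepsilon p&0\\ \varepsilon p&1&-1/2\\0&1/2&1\end{bmatrix}.$$
Its relative asymmetry is $\sqrt{p^2+1/4}$ for every $\varepsilon>0$. The first diagonal entry of $N_\varepsilon^2$ is negative when $\varepsilon<p$. Nevertheless, Lemma 2 shows that $N_\varepsilon\in\mathcal C_3$ for all sufficiently small $\varepsilon$. □

The two requirements on $\tau$ have different purposes. The bound $\tau<1$ lets the weighted plane converge when it dominates the residual. The bound $\tau>0$ ensures that no real steplength can annihilate the component in that plane, so the component continues to regulate the steps.

## 4. THE UNSCALED ALGORITHM FROM ALMOST EVERY STARTING POINT

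This section makes the regulation of the steplength quantitative. We consider maps that satisfy, for constants $c>0$ and $\rho>0$,
$$\|f(x)-f(y)-c(x-y)\|\le\rho\|x-y\|\quad\text{for all }x,y.\tag{6}$$
A *boundary mode* of $f$ is a complex unit vector $v$, together with a number $\lambda=c+\rho e^{i\varphi}$, such that
$$v^*(f(x)-f(y))=\lambda\,v^*(x-y)\quad\text{for all }x,y.$$
For an affine map, this is a left eigenvector whose eigenvalue lies on the circle $|\lambda-c|=\rho$.

### 4.1 A Kantorovich Bound for Asymmetric Maps

For $|a|\le1$, convexity of the exponential function gives
$$\cosh u+a\sinh u=\tfrac{1+a}2e^u+\tfrac{1-a}2e^{-u}\ge e^{au}.\tag{7}$$
The convex function
$$h_a(u):=\tfrac12\log(\cosh2u-a\sinh2u)+au$$
is therefore nonnegative. If $|a|<1$, it vanishes only at $u=0$.

**Lemma 3**

Assume (6). Let $r$ and $\bar r$ be consecutive nonzero residuals of the unscaled algorithm, and let $1/m$ be the steplength between them. Then $m=c+\rho\tanh u$ for some real $u$, and
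$$\frac{\|\bar r\|}{\|r\|}\le\frac{\rho}{m\cosh u}.\tag{8}$$
For any boundary mode, let $a=\cos\varphi$ and $\sigma(r)=|v^*r|/\|r\|$. Then
$$\sigma(\bar r)\ge\sigma(r)\,e^{h_a(u)-au}.\tag{9}$$

**Proof**

The two iterates differ by $r/m$, and $r^T\bar r=0$. Condition (6) therefore gives
$$(m-c)^2\|r\|^2+m^2\|\bar r\|^2\le\rho^2\|r\|^2.$$
Thus $|m-c|<\rho$, which defines $u$, and (8) follows. Since $v^*\bar r=(1-\lambda/m)v^*r$, inequality (8) gives
$$\sigma(\bar r)\ge\sigma(r)\frac{|\lambda-m|\cosh u}{\rho}=\sigma(r)\,|e^{i\varphi}\cosh u-\sinh u|.$$
The square of the last factor is $\cosh2u-a\sinh2u$. □

**Theorem 2**

Assume (6) with $q:=\rho/c<1$, and suppose that $f$ has a boundary mode with $\cos\varphi>0$. Let $\zeta=q/\cos\varphi$ and
$$\Phi(x):=\|f(x)\|\left(\frac{\|f(x)\|}{|v^*f(x)|}\right)^{\zeta}.$$
If $v^*f(x^0)\ne0$, then the unscaled algorithm satisfies $\Phi(x^{k+1})\le q\,\Phi(x^k)$ whenever $x^{k+1}\ne x^*$. Consequently,
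$$\|f(x^k)\|\le q^k\,\Phi(x^0)\quad\text{for every }k.$$

**Proof**

By (7), $m\cosh u=c(\cosh u+q\sinh u)\ge ce^{qu}$. Hence (8) gives $\|\bar r\|\le qe^{-qu}\|r\|$. By (9), $\sigma(\bar r)$ is positive and
$$\sigma(\bar r)^{-\zeta}\le e^{qu}\sigma(r)^{-\zeta}.$$
Multiplying these two inequalities proves the contraction. The last assertion follows from $\sigma\le1$. □

For a symmetric matrix with extreme eigenvalues $c\pm\rho$, the number $q$ is the Kantorovich factor. Hammond and Magnanti [1985, Section 3.3] observe that the usual derivation of this factor does not carry over to asymmetric matrices. Theorem 2 recovers it from one boundary mode, even when the rest of the map is nonlinear.

### 4.2 Normal Matrices

**Theorem 3**

Let $f(x)=Mx-b$, where $M$ is normal, positive definite, and not a multiple of $I$. Let $c$ and $\rho$ be the center and radius of the smallest disc containing the eigenvalues of $M$. For every $x^0$ outside a finite union of proper affine subspaces, the unscaled algorithm has the following properties.

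(a) If $\rho<c$, it converges, and $\limsup_k\|f(x^k)\|^{1/k}\le\rho/c$.

(b) If $\rho>c$, then $\|x^k\|\to\infty$.

(c) If a nonreal eigenvalue lies on the boundary of the disc, then $\theta_k\to1/c$ and $\|f(x^k)\|^{1/k}\to\rho/c$.

**Proof**

The center of a smallest enclosing disc is a convex combination of the given points on its boundary. The spectrum is closed under conjugation, so $c$ is real and positive. Normality gives (6).

If all boundary eigenvalues are real, they are $c\pm\rho$. Then $\rho<c$, and Theorem 2 proves (a). In the remaining case, (a) and (b) follow from (c), which we now prove.

There are boundary eigenvalues $\lambda_i=c+\rho e^{i\varphi_i}$, at least one of them nonreal, and weights $\nu_i>0$ with $\sum_i\nu_i\cos\varphi_i=0$. Indeed, we can use the convex combination just mentioned unless it involves only $c\pm\rho$. In that event, give a nonreal boundary eigenvalue $c+\rho e^{i\varphi}$ the weight $2$, and give $c\pm\rho$ the weights $1\mp\cos\varphi$.

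Let $v_i$ be corresponding unit left eigenvectors, and exclude the starting points at which some $v_i^*f(x^0)$ vanishes. The component belonging to a nonreal $\lambda_i$ never vanishes, so the algorithm does not stop. Write $r^k=f(x^k)$. By (9),
$$\sum_i\nu_i\log\sigma_i(r^{k+1})\ge\sum_i\nu_i\log\sigma_i(r^k)+h(u_k),\qquad h:=\sum_i\nu_ih_{\cos\varphi_i}.$$
The logarithms are nonpositive, so $\sum_kh(u_k)<\infty$. The function $h$ is convex and nonnegative, and it vanishes only at zero. Thus $u_k\to0$ and $m_k=1/\theta_k\to c$.

Inequality (8) now gives $\limsup_k\|r^k\|^{1/k}\le\rho/c$. The matching lower bound follows from $\|r^k\|\ge|v_1^*r^k|$ and
$$\frac{|v_1^*r^{k+1}|}{|v_1^*r^k|}=\frac{|\lambda_1-m_k|}{m_k}\to\frac\rho c.\qquad\square$$

We do not decide the case $\rho=c$. The appearance of the smallest disc has a precedent. For normal $M$, the normalized squared components of the residual follow the multiplicative iteration for the smallest enclosing ball (see Pronzato [2019]), and logarithmic potentials are a familiar tool for such iterations.

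### 4.3 Row and Column Scaling

Hammond and Magnanti [1985, Theorem 4] prove convergence after diagonal scaling when the scaled off-diagonal row and column sums are less than $\sqrt2-1$. For irreducible nonnegative matrices, the convergence condition of the Jacobi method suffices, apart from one hyperplane of starting points.

**Corollary 2**

Let $M$ be an irreducible nonnegative matrix of order $n\ge2$ with positive diagonal $D$. Suppose that $W=D^{-1}(M-D)$ has spectral radius $\rho<1$. Then there are positive diagonal matrices $D_1$ and $D_2$ such that $D_1MD_2$ is positive definite and the unscaled algorithm for $D_1MD_2y=D_1b$ has error $O(\rho^k)$ from every starting point outside a hyperplane.

**Proof**

Let $g$ and $g'$ be positive right and left Perron vectors of $W$. Define $E=\operatorname{diag}(\sqrt{g'_i/g_i})$ and $\tilde W=EWE^{-1}$. The positive vector $v=Eg$ satisfies $\tilde Wv=\tilde W^Tv=\rho v$. It is thus a positive eigenvector of the nonnegative matrix $\tilde W^T\tilde W$, so $\|\tilde W\|=\rho$. Apply Theorem 2 to $ED^{-1}ME^{-1}=I+\tilde W$, with $c=1$ and $\lambda=1+\rho$. □

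## 5. PROBLEMS WITH NONLINEAR MAPS

### 5.1 Local Convergence with a Fixed Scaling

The local theorem of Hammond and Magnanti assumes that $\nabla f(x^*)^2$ is positive definite. With a suitable scaling, this assumption can be dropped outside the plane.

**Theorem 4**

Let $n\ne2$, and let $f$ be continuous, uniformly monotone, and Fréchet differentiable at $x^*$. There is a symmetric positive definite $A$ for which the generalized descent algorithm converges linearly from every point in a neighborhood of $x^*$.

**Proof**

Uniform monotonicity makes $M=\nabla f(x^*)$ positive definite. By Theorem 1 and a change of variables, we may assume that $x^*=0$, $M\in\mathcal C_n$ and $A=I$.

Let $\Psi$ and $\Psi_M$ be the iteration maps for $f$ and for $x\mapsto Mx$. Since $\theta\le1/\alpha$, we have $\Psi(x)=O(\|x\|)$. The equation for the steplength becomes
$$\|Mx\|^2-\theta\,(Mx)^TM(Mx)=o(\|x\|^2).$$
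It follows that $\theta=1/m(Mx)+o(1)$, and so $\Psi(x)=\Psi_M(x)+o(\|x\|)$.

The map $\Psi_M=M^{-1}T_MM$ is continuous and homogeneous. Hence $t^{-1}\Psi(t\,\cdot)\to\Psi_M$ uniformly on bounded sets as $t\downarrow0$, and the same holds for the $j$-fold compositions. With $j$ from Lemma 1, we obtain $\|M\Psi^j(x)\|\le\|Mx\|/2$ for all small $x$. The intermediate iterates are $O(\|x\|)$. □

### 5.2 Global Convergence with One Additional Equation

We now return to the device of Example 1. If $f$ is uniformly monotone and Lipschitz, then for some constant $L\ge\alpha$ it satisfies the co-coercivity inequality
$$\|f(x)-f(y)\|^2\le L\,(x-y)^T(f(x)-f(y)).\tag{10}$$
For example, $L$ can be the square of the Lipschitz constant divided by $\alpha$.

**Theorem 5**

Let $f$ be uniformly monotone with modulus $\alpha$ and satisfy (10). Apply the unscaled algorithm to
$$F(x,\xi):=(f(x),\ \Lambda\xi).$$

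(a) Suppose that $\Lambda>L$, and let
$$\mu=\frac{\alpha(\Lambda-L)}{\Lambda-\alpha},\qquad q=\frac{\Lambda-\mu}{\Lambda+\mu}.$$
From every starting point with $\xi^0\ne0$, the error is $O(q^k)$. If $\Lambda\xi^0=\|f(x^0)\|>0$, then
$$\|f(x^k)\|\le2q^k\|f(x^0)\|.$$

(b) For every pair $\alpha,L$ with $L>2\alpha$, the threshold and the rate are sharp. That is, there is an affine $f$ with these constants such that, from almost every starting point, the iterates diverge if $0<\Lambda<L$, and $\|F(x^k,\xi^k)\|^{1/k}\to q$ if $\Lambda>L$.

**Proof**

(a) We have $0<\mu\le\alpha<\Lambda$. Let $c=(\Lambda+\mu)/2$ and $\rho=(\Lambda-\mu)/2$. For $\Delta x=x-y$ and $\Delta f=f(x)-f(y)$,
$$\begin{aligned}\|\Delta f-c\Delta x\|^2-\rho^2\|\Delta x\|^2&=\|\Delta f\|^2-(\Lambda+\mu)\Delta x^T\Delta f+\mu\Lambda\|\Delta x\|^2\\&\le[\mu\Lambda-\alpha(\Lambda+\mu-L)]\,\|\Delta x\|^2=0.\end{aligned}\tag{11}$$
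Since $\Lambda=c+\rho$, the map $F$ satisfies (6), and the last coordinate vector is a boundary mode with $\varphi=0$. Theorem 2 applies with $\zeta=q$. For the stated choice of $\xi^0$, the initial value of $\Phi$ is $2^{(1+q)/2}\|f(x^0)\|\le2\|f(x^0)\|$.

(b) By homogeneity, take $\alpha=1$. Let $f(x)=M_px$ with $1+p^2=L$, so that $p>1$. The matrix of $F$ is normal, with eigenvalues $1\pm ip$ and $\Lambda$.

If $\Lambda>L$, then equality holds in (11), so all three eigenvalues lie on the circle used in part (a). Since $1<c<\Lambda$, its center lies in their convex hull. It therefore bounds the smallest enclosing disc, and Theorem 3(c) gives the rate.

Now let $0<\Lambda<L$, and let $c$ and $\rho$ describe the smallest enclosing disc. Suppose that $\rho\le c$. Then $c\ge\rho\ge p>1$. Some boundary eigenvalue has real part at least $c$, so $\Lambda=c+\rho$. The disc is then contained in the disc with diameter $[0,\Lambda]$. Since it contains $1+ip$, we obtain $1+p^2\le\Lambda$, a contradiction. Hence $\rho>c$, and Theorem 3(b) gives divergence. □

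## 6. CONCLUSION

If the only information about a problem is its relative asymmetry, the planar example of Hammond and Magnanti shows that a convergence guarantee must restrict that quantity. For an individual problem, the situation is different. In dimension three or more, every positive definite affine system has a fixed symmetric scaling under which full steps converge from every point, although the scaled system is exactly as asymmetric as the original. A heavily weighted component of the residual grows whenever the steps are too long, and its growth shortens the steps that follow.

These results describe the behavior of the full step, and we do not claim that they give faster solvers. The scaling in Theorem 1 depends on $M$, and we have not bounded its condition number. The factor in Theorem 5 is the one that (6) guarantees for the constant steplength $1/c$. Two questions remain open here: how well conditioned the scaling of Theorem 1 can be, and which nonlinear maps admit a fixed scaling that gives global convergence without an additional equation.
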